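# The Sharp Step-Size Ratio for Natural Policy Gradients to Dominate Standard Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Trivedi and Hemachandra compare natural and standard policy gradients iterate by iterate. They conclude that the natural gradient earns more, provided the gradient norms along the two runs stay ordered. We determine what holds without this hypothesis.

Consider Boltzmann policies whose scores represent the advantage function exactly. Let $\Delta$ be the diameter of the feature sums of deterministic policies, and let $e^{-L}$ be the smallest initial action probability. We prove that the natural gradient flow at time $\Delta^2Lt$ always earns at least as much as the standard flow at time $t$. We then prove a matching lower bound: with two actions and $S\ge3$ states, no smaller factor works, for any complete feature map and any initial policy.

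With $K$ actions and a uniform start, the factor is $\Theta(S\log K)$ for tabular softmax. Over all complete features with scores of norm at most one, its supremum is exactly $S^2\log K$. A loss of order $S$ already occurs at accuracy of order $1/S$. For two agents acting simultaneously, no finite factor works.

## 1 Introduction

Policy gradient methods in reinforcement learning (RL) move a policy parameter along the standard gradient of the return, or along the natural gradient, which is preconditioned by the inverse Fisher information matrix. Worst-case theory strongly favours the latter [1, 8]. Worst-case bounds, however, do not say which method is ahead on a given Markov decision process (MDP) at a given time.

Trivedi and Hemachandra [15] raise this question in multi-agent RL (MARL). They compare deterministic variants of a standard actor-critic algorithm, MAAC, and their natural actor-critic algorithm, FI-MAN. Their Theorem 3 states that FI-MAN, once ahead, stays ahead under equal step-sizes. The argument draws a factor $m^2$ in favour of FI-MAN from a bound on the Fisher matrix, where $m$ is the parameter dimension. It also assumes that the gradient along the FI-MAN run is always at least as large as the gradient along the MAAC run. One cannot generally check this without running both.

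We drop that assumption, start both methods at the same policy, and let FI-MAN take steps $C$ times as large as MAAC. Let $C^\star$ be the least ratio that keeps FI-MAN ahead at all times on every MDP, in the limit of small steps.

One might expect $C^\star\le1$. For the normalized features considered below, the natural flow climbs at least four times as fast as the standard flow from any given point. Our results show otherwise. In the table, $S$ counts states and $K$ counts actions. The first three rows concern one agent and $S\ge3$.

| Policy class | Initial policy | $C^\star$ |
|---|---|---|
| Any complete features, $K=2$ | any | exactly $\Delta^2L$ |
| Tabular softmax | uniform | between $\frac K{K-1}S\log K$ and $2S\log K$ |
| Supremum over normalized complete features | uniform | exactly $S^2\log K$ |
| Two agents, tabular softmax, $S=2$, $K\ge200$ | uniform | $\infty$ |

For $K=2$ the third row equals $m^2\log2$. A factor of order $m^2$ therefore does govern the comparison, but it works against the natural gradient.

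The single-agent examples share one mechanism. An action carries a small direct cost and also leads, through rarely visited states, to a large cost. The natural gradient quickly removes the large cost in those rare states. It is then left with a weak signal against the action itself. The standard gradient adjusts all states along the route together, and so removes the small cost along with the large one.

**Organization of the paper:** Section 2 sets up the model. Section 3 proves the upper bound, and Section 4 gives the lower bounds. Sections 5 and 6 cover related work and limitations. Appendix A contains three deferred proofs.

## 2 MARL framework and natural gradients

Let $\mathcal S$ be a set of $S$ states and $\mathcal A$ a finite set of at least two joint actions. Write $P(s'|s,a)$ for the transition probabilities and $r(s,a)$ for the reward averaged over agents. A product of local Boltzmann policies is a Boltzmann policy with concatenated features, so we write
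$$\pi_\theta(s,a)=\frac{\exp(q_{s,a}^\top\theta)}{\sum_b\exp(q_{s,b}^\top\theta)},\qquad \psi_\theta=\nabla\log\pi_\theta .$$
We take $\theta$ in the span of the differences $q_{s,a}-q_{s,b}$, whose dimension is $m\ge1$.

**X. 1.** The state chain is irreducible under $\pi_\theta$.

Let $d_\theta$ be its invariant law and put $\mu_\theta(s,a)=d_\theta(s)\pi_\theta(s,a)$. Write $\mu[f]$ for the mean of $f$ under $\mu$. The return is $J(\theta)=\mu_\theta[r]$. With $V_\theta$ solving the Poisson equation, the advantage is $A_\theta=r-J(\theta)+PV_\theta-V_\theta$. The policy gradient theorem gives $\nabla J=\mu_\theta[A_\theta\psi_\theta]$.

The Fisher matrix $G(\theta)=\mu_\theta[\psi_\theta\psi_\theta^\top]$ is positive definite. It is block diagonal across agents, since their scores are centred and independent given the state.

Call a probability vector $\mu$ on $\mathcal S\times\mathcal A$ *stationary* if $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P(s'|s,a)$ for every $s'$. Every such $\mu$ satisfies
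$$\mu[A_\theta]=\mu[r]-J(\theta).\tag{1}$$
Let $J^\star$ be the maximum of $\mu[r]$ over stationary $\mu$. The *gap* is $g(\theta)=J^\star-J(\theta)$.

**X. 2.** For each $\theta$ there is a vector $w$ with $A_\theta=w^\top\psi_\theta$.

In that case $w=G^{-1}\nabla J$. The features of an agent with $K$ actions are *complete* if the $S(K-1)$ vectors $q_{s,a}-q_{s,1}$, $a\neq 1$, are linearly independent. Tabular softmax, where the $q_{s,a}$ are orthonormal, is an example.

For one agent, complete features imply X. 2 on every MDP. For several agents, they imply it when $r$ and $P$ are sums of terms that each involve one agent's action.

Features are *normalized* if $\|q_{s,a}-q_{s,b}\|\le1$ always. For complete features, this is the condition $\|\psi_\theta\|\le1$ of [15], imposed for all $\theta$. It implies $G\preceq I/4$.

### 2.1 Deterministic variants of the algorithms

From a common $\theta_0$, with policy $\pi_0$, the deterministic updates with step-size ratio $C$ are
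$$\theta^M_{k+1}=\theta^M_k+\beta_k\nabla J(\theta^M_k),\qquad \theta^N_{k+1}=\theta^N_k+C\beta_kG(\theta^N_k)^{-1}\nabla J(\theta^N_k).\tag{2}$$
Their small-step limits are the *standard flow* $\dot\theta=\nabla J$ at time $t$ and the *natural flow* $\dot\theta=G^{-1}\nabla J$ at time $\tau=Ct$. Write $J^M(t),J^N(\tau)$ for the returns along the flows and $g^M(t),g^N(\tau)$ for the gaps. Both returns are nondecreasing.

For fixed features and $\theta_0$, define $C^\star$ as the infimum of those $C$ for which $J^N(Ct)\ge J^M(t)$ for every $t$ and every MDP satisfying X. 1.

For a deterministic policy $\alpha:\mathcal S\to\mathcal A$, put $\phi_\alpha=\sum_sq_{s,\alpha(s)}$. Define
$$\Delta=\max_{\alpha,\alpha'}\|\phi_\alpha-\phi_{\alpha'}\|,\qquad L=\max_{s,a}\log\frac1{\pi_0(s,a)}\ \ge\log 2 .$$
For one tabular agent, $\Delta^2=2S$. For normalized features, $\Delta\le S$.

## 3 Comparison of the standard and natural gradients

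Throughout this section X. 1 and X. 2 hold. We first bound how fast the stationary distribution can change.

**Lemma 1.** For nonzero functions $f,h\ge0$ on $\mathcal S\times\mathcal A$,
$$\frac{\mu_{\theta'}[f]}{\mu_{\theta'}[h]}\le e^{\Delta\|\theta'-\theta\|}\frac{\mu_\theta[f]}{\mu_\theta[h]},\qquad \|\nabla\mu_\theta[f]\|\le\Delta\,\mu_\theta[f].$$
If $g(\theta_0)>0$, then
$$g^M(t)\ge\frac1{1/g(\theta_0)+\Delta^2t}\qquad\text{for all }t\ge0.\tag{3}$$

*Proof.* The Markov chain tree theorem [3] states that the invariant probability of $s$ in an irreducible chain $Q$ is proportional to $\sum_T\prod_{x\ne s}Q(T(x)|x)$. The sum runs over spanning trees directed towards $s$, and $T(x)$ is the successor of $x$.

Apply this to the chain of $\pi_\theta$, expand each factor over actions, and multiply by $\pi_\theta(s,a)$. This gives
$$\mu_\theta(s,a)\propto\sum_{\alpha:\,\alpha(s)=a}W_\alpha(s)e^{\theta^\top\phi_\alpha},\qquad W_\alpha(s)=\sum_T\prod_{x\ne s}P(T(x)|x,\alpha(x))\ge0,$$
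with a normalizer that does not depend on $(s,a)$. Replacing $\theta$ by $\theta'$ multiplies the terms by factors whose ratios are at most $e^{\Delta\|\theta'-\theta\|}$. This proves the first inequality. Taking $h=1$ gives the second.

Linear programming duality gives a function $V$ with $f=J^\star-r+V-PV\ge0$. Then $g(\theta)=\mu_\theta[f]$. Along the standard flow, $(1/g)'=\|\nabla g\|^2/g^2\le\Delta^2$, which proves (3). ∎

The next lemma is the continuous-time form of the usual regret identity for natural gradients [1, 4, 12].

**Lemma 2.** Both flows exist for all time. Let $\pi^N_\tau$ be the policy of the natural flow and put $\rho_\tau=\log(\pi^N_\tau/\pi_0)$. Then $\rho_\tau<L$ and $\sum_a\pi_0(s,a)e^{\rho_\tau(s,a)}=1$. For every stationary $\mu$,
$$\mu[\rho_\tau]=\tau\mu[r]-\int_0^\tau J^N(u)\,du.\tag{4}$$

*Proof.* The first two properties follow from the definitions. By X. 2, $\frac d{d\tau}\log\pi^N_\tau=\psi^\top G^{-1}\nabla J=A$. Integrate and use (1) to get (4). Global existence is checked in Appendix A.1. ∎

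We also need an inequality for log-likelihood ratios, proved in Appendix A.2.

**Lemma 3.** Let $\mu$ be a positive probability vector, and let $\rho\ne0$ satisfy $\mu[e^\rho]=1$. Put $D=-\mu[\rho]$ and $B=\mu[\rho^+]$. Both are positive, and for every $L\ge\log2$,
$$\log(1+D/B)\ge\min\Big\{\sqrt{D/L},\ \tfrac12+\log(1+D/L)\Big\}.$$

**Theorem 1 (Dominance).** If $\tau>0$ and $\tau\ge\Delta^2Lt$, then
$$J^M(t)\le\frac1\tau\int_0^\tau J^N(u)\,du\le J^N(\tau).$$

*Proof.* The second inequality is monotonicity. For the first, put $\rho=\rho_\tau$ and
$$j(\theta)=\mu_\theta[\rho]=\tau J(\theta)-\int_0^\tau J^N .$$
Suppose that $j>0$ at time $t$ of the standard flow. Then $\rho\neq0$. Define $D$ and $B$ as in Lemma 3 with $\mu=\mu_{\theta_0}$, so that $j(\theta_0)=-D$.

Rescale time on the standard flow by the factor $\Delta^2/\tau$, so that $d\theta/du=\nabla j/\Delta^2$. Then $j$ first vanishes at a time $U<1/L$. On $[0,U]$ put
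$$\omega=\Delta\Big\|\frac{d\theta}{du}\Big\|,\qquad c=L-j=\mu_\theta[L-\rho],\qquad \ell=\int_0^U\omega\,du .$$
We have $c'=-\omega^2$, and $c$ falls from $c_0=L+D$ to $L$. Lemma 1 gives $y:=\omega/c\in[0,1]$.

The ratio $\mu_\theta[\rho^+]/\mu_\theta[\rho^-]$ rises from $B/(B+D)$ to $1$. By Lemma 1,
$$\ell\ge\log(1+D/B).\tag{5}$$
On the other hand, the Cauchy–Schwarz inequality gives
$$\ell\le\sqrt{UD}<\sqrt{D/L}.\tag{6}$$
Finally, $\int y^2=1/L-1/c_0$ and $\int cy^2=\log(c_0/L)$. Since $2y(1-y)\le1-y^2$,
$$\ell-\log\frac{c_0}L=\int_0^Ucy(1-y)\,du\le\frac{c_0}2\Big(U-\frac1L+\frac1{c_0}\Big)<\frac12.\tag{7}$$
Inequalities (5)–(7) contradict Lemma 3. ∎

The comparison extends to every iterate of (2). The proof is in Appendix A.3.

**Theorem 2.** Suppose also that $\inf_{\theta,s}d_\theta(s)>0$, as holds when all transition probabilities are positive. For each $C>\Delta^2L$ there is an instance-dependent $\bar\beta>0$ with the following property. If all $\beta_k\in(0,\bar\beta]$, then $J(\theta^M_k)\le J(\theta^N_k)$ for every $k$.

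For smaller ratios we can still bound the lead of the standard flow.

**Lemma 4.** If $\|q_{s,a}-q_{s,b}\|^2\le\Lambda$ always, then for all $t,\tau>0$,
$$J^M(t)-J^N(\tau)\le\frac{\Lambda t}{8\tau}\big(J^M(t)-J(\theta_0)\big).$$

*Proof.* Let $\theta$ be the standard flow at time $t$. By (4) and nonnegativity of the Kullback–Leibler (KL) divergence,
$$\tau\big(J^M(t)-J^N(\tau)\big)\le\mu_\theta[\rho_\tau]\le\sum_sd_\theta(s)\,KL\big(\pi_\theta(s,\cdot)\,\|\,\pi_0(s,\cdot)\big).$$
Each divergence is at most $\Lambda\|\theta-\theta_0\|^2/8$, because the log-partition function has Hessian at most $\Lambda I/4$. Cauchy–Schwarz gives $\|\theta-\theta_0\|^2\le t(J^M(t)-J(\theta_0))$. ∎

## 4 Performance of the algorithms on three families of MDPs

### 4.1 A path on which the constant is attained

**Theorem 3 (Sharpness).** Consider one agent with two actions, $S\ge3$ states, any complete features and any $\theta_0$. Then $C^\star=\Delta^2L$.

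*Proof.* Theorem 1 gives the upper bound. We construct MDPs that approach it.

**Labelling.** Call the actions $+$ and $-$, and put $e_s=q_{s,+}-q_{s,-}$. By convexity, $\Delta$ is the maximum of $\|\sum_s\sigma_se_s\|$ over $\sigma\in\{-1,1\}^S$. Label the actions in each state so that $v=\sum_se_s$ has norm $\Delta$. Reversing all labels preserves this. After ordering the states, we may therefore also assume $\pi_0(1,+)=e^{-L}$.

**The MDP.** Fix $\varepsilon\in(0,1/5)$, and then fix $\iota>0$ with
$$\iota\le\varepsilon/2,\qquad \iota<\varepsilon(1-e^{-\varepsilon L/2}).$$
Action $+$ moves from $s$ to $s-1$, and action $-$ moves from $s$ to $s+1$. The pairs $(1,+)$ and $(S,-)$ stay in place. The two moves $2\to1$ and $S-1\to S$ succeed with probability $\iota$ and otherwise stay in place. All other moves are certain.

For a small $\delta>0$, chosen last, set
$$r(s,a)=-\mathbf 1\{(s,a)=(S,-)\}-\delta\,\mathbf 1\{(s,a)\ne(1,+)\}.$$
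Then X. 1 holds and $J^\star=0$. The gap is
$$g=X+\delta(1-Y),\qquad X=\mu_\theta(S,-),\quad Y=\mu_\theta(1,+).$$

**Step 1: the natural flow is slow.** Let $\hat\mu$ be the stationary law of the policy that plays $+$ in state $S$ and follows $\pi_0$ elsewhere. Then $\hat\mu[r]\ge-\delta$. Flow balance shows that state $S$ has mass at most $\iota$.

By Jensen's inequality, every other state contributes at most zero to $\hat\mu[\rho_\tau]$. Hence $\hat\mu[\rho_\tau]\le\iota L$. Apply (4) to the point mass at $(1,+)$, which is stationary, and then to $\hat\mu$:
$$\rho_\tau(1,+)=\int_0^\tau g^N\le\delta\tau+\iota L.\tag{8}$$
At $\tau_*=(1-\varepsilon)L/\delta$ this gives $\pi^N_{\tau_*}(1,+)\le e^{-\varepsilon L/2}$.

Flow balance also gives $\mu_\theta(1,-)=\iota\mu_\theta(2,+)\le\iota$. Thus $Y\le\iota/(1-e^{-\varepsilon L/2})<\varepsilon$ at time $\tau_*$, and
$$g^N(\tau_*)>(1-\varepsilon)\delta.\tag{9}$$

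**Step 2: the standard flow aligns with $v$.** Put $v_s=\sum_{i\ge s}e_i$, so that $v_1=v$ and $v_{S+1}=0$. Flow balance along the path gives
$$\mu_\theta(s,+)=c_sXe^{\theta^\top v_s},\qquad\mu_\theta(s,-)=c_sXe^{\theta^\top v_{s+1}},$$
with constants $c_s>0$. These probabilities sum to one. Differentiating that sum yields
$$-\nabla\log X=\bar v,\qquad\nabla\log Y=v-\bar v,\qquad \bar v:=\sum_s\big(\mu_\theta(s,+)v_s+\mu_\theta(s,-)v_{s+1}\big).$$
Since $\|v-v_s\|\le\Delta$, we have $\|v-\bar v\|\le(1-Y)\Delta$. Also $\bar v=\sum_sp_se_s$, where $p_s\in[0,1]$ and $p_1=Y$.

Take independent random signs $\sigma_s$ with means $2p_s-1$. Then
$$\Delta^2\ge\mathbb E\Big\|\sum_s\sigma_se_s\Big\|^2=\|2\bar v-v\|^2+4\sum_sp_s(1-p_s)\|e_s\|^2.$$
Because $\|v\|=\Delta$, this implies $\bar v^\top(v-\bar v)\ge Y(1-Y)\|e_1\|^2$.

The standard flow is $\dot\theta=X\bar v+\delta Y(v-\bar v)$. Hence $(\log Y)'\ge XY(1-Y)\|e_1\|^2$, so $Y$ increases and
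$$\frac d{dt}\log\frac Y{1-Y}\ge Y_0\|e_1\|^2X.$$
The initial values $X_0,Y_0$ do not depend on $\delta$. From $X\ge g-\delta$, $g(\theta_0)\ge X_0$ and (3),
$$\int_0^tX\ge\Delta^{-2}\log(1+\Delta^2X_0t)-\delta t.$$
There is therefore a time $t_1$, independent of $\delta$, such that $Y\ge1-\varepsilon$ for all $t\ge t_1$ whenever $\delta\le1/t_1$.

**Step 3: the standard flow is fast.** Suppose $t\ge t_1$ and $g\ge\delta/2$. Then
$$\|\nabla g\|\ge X\|\bar v\|-\delta\|v-\bar v\|\ge\big((g-\varepsilon\delta)(1-\varepsilon)-\varepsilon\delta\big)\Delta\ge(1-5\varepsilon)\Delta g.$$
Thus $(1/g)'\ge(1-5\varepsilon)^2\Delta^2$ in this range, and
$$g^M(t_*)\le(1-\varepsilon)\delta\qquad\text{at}\qquad t_*=t_1+\frac1{(1-\varepsilon)(1-5\varepsilon)^2\Delta^2\delta}.\tag{10}$$

By (9) and (10), $J^N(Ct_*)<J^M(t_*)$ for every $C\le\tau_*/t_*$. As $\delta\to0$, this ratio tends to $(1-\varepsilon)^2(1-5\varepsilon)^2\Delta^2L$. Now let $\varepsilon\to0$. ∎

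With $\delta=0$, Steps 2 and 3 give $t\,g^M(t)\to\Delta^{-2}$. So the constant in (3) is also optimal.

**Corollary 1.** Consider one agent with $S\ge3$, $K\ge2$ and a uniform start. For tabular softmax,
$$\tfrac K{K-1}S\log K\le C^\star\le2S\log K.$$
The supremum of $C^\star$ over normalized complete features is $S^2\log K$.

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, take $q_{s,a}=(b\,\mathbf e_{s,a},\ b'\mathbf 1\{a=1\})$, with orthonormal $\mathbf e_{s,a}$ and $b>0$. These features are complete. In the path MDP, let action $1$ be $+$ and let all other actions be copies of $-$.

Put $e_s=q_{s,1}-\frac1{K-1}\sum_{a\ge2}q_{s,a}$. On the span of the $e_s$, the copies are equally likely. The log-odds of action $1$ there are $\theta^\top e_s-\log(K-1)$, with gradient $e_s$.

Both flows therefore reduce to two-action flows with differences $e_s$ and $\pi_0(s,+)=1/K$. The $e_s$ have nonnegative inner products, so the labelling in Theorem 3 applies. It gives
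$$C^\star\ge\Big\|\sum_se_s\Big\|^2\log K=\Big(\frac{b^2SK}{K-1}+b'^2S^2\Big)\log K.$$
Take $(b,b')=(1,0)$ for tabular softmax. For normalized features, take $2b^2+b'^2=1$ and let $b\to0$. ∎

### 4.2 A separation at moderate accuracy

The gap $\delta$ in Theorem 3 may be very small. The next example loses a factor of order $S$ at accuracy of order $1/S$.

**Theorem 4.** For every large $R$ there is an MDP with $S=R+3$ states, two actions and rewards in $[-1,0]$, on which the tabular softmax flows from the uniform policy satisfy
$$g^M(105)<\frac1{10R},\qquad g^N(R/4)>\frac1{3R}.$$

By Lemma 4, the lead at these two times can never exceed $105/R$. Its order is therefore optimal.

*Proof.* The states are a hub $h$, a gate, layers $1,\dots,R$ and a trap.

- At $h$, action $+$ stays. Action $-$ enters the gate with probability $\eta$ and otherwise stays.
- The gate leads to $h$ with probability $\iota$ and otherwise to layer $1$. We choose $\iota$ so that $(1-\iota)/\iota=R2^R$.
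- In a layer, $+$ returns to the gate and $-$ advances. Advancing from layer $R$ enters the trap.
- The trap returns to $h$ with probability $\eta$ and otherwise stays.

The reward is $0$ for $(h,+)$ and $-1$ in the trap. Elsewhere it is $-\delta$, where $\delta=1/R$. We choose $\eta$ last.

*The natural flow.* Repeat the derivation of (8) with the policy that plays $+$ in the layers and is uniform elsewhere. It avoids the trap and gives the layers mass at most $\eta/\iota$. For small $\eta$,
$$\rho_{R/4}(h,+)\le\tfrac14+(\eta/\iota)\log2<\log\tfrac43 .$$
Thus $\pi^N_{R/4}(h,+)<2/3$, and $g^N(R/4)>\delta/3$.

*The standard flow.* Put
$$p=\pi_\theta(h,-),\qquad Z=R2^R\prod_{i=1}^R\pi_\theta(i,-),\qquad y=\frac Z{1+Z}.$$
An excursion from the gate reaches the trap before the hub with probability $y$. Let $H(\theta)$ be its mean time in the gate and layers. This is smooth in $\theta$ and independent of $\eta$. The renewal-reward formula gives
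$$g=\frac{p(\delta+y)+\eta\delta pH}{1+py+\eta pH}.$$
By continuous dependence of solutions on parameters, it suffices to prove the strict bound for this expression at $\eta=0$.

The layers then share a common probability $a$ of playing $+$. With $z=\log((1-p)/p)$, the flow starts at $z=0$, $Z=R$ and obeys
$$\dot z=\frac{2p(1-p)(\delta+y)}{(1+py)^2},\qquad \dot Z=-\frac{2Ra^2y^2p(1-\delta p)}{(1+py)^2}.\tag{11}$$

Follow it while $Z\ge1/R$. Since $(2(1-a))^R=Z/R$, we have $a=\frac12+o(1)$ uniformly as $R\to\infty$. Also
$$\int_{1/R}^R\frac{dZ}y=R+O(\log R),\qquad\int_{1/R}^R\frac{dZ}{y^2}=2R+O(\log R).$$
Dividing the equations in (11) gives
$$(1+e^{-z})\,dz=\frac{4+o(1)}R\,\frac{\delta+y}{y^2}\,|dZ|.$$
Hence $z+1-e^{-z}\le4+o(1)$, with equality up to $o(1)$ when $Z=1/R$. For large $R$, this gives $z<3.1$ throughout and $z>3$ at that endpoint. So $p>1/24$ throughout and $p<1/21$ at the endpoint.

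In particular, $(1+py)^2/p\le625/24$. By (11), $Z$ reaches $1/R$ within time $(4+o(1))\,625/24<105$. At that time
$$g\le p(\delta+y)<\frac2{21R}<\frac1{10R},$$
and $g$ does not increase afterwards. ∎

### 4.3 Two agents acting simultaneously

When two agents must coordinate, X. 2 can fail even for tabular policies. No step-size ratio then suffices.

**Theorem 5.** For every $K\ge200$ there is a two-agent MDP with two states, $K$ actions per agent and rewards in $[0,1]$, on which the tabular softmax flows from the uniform policy satisfy
$$\lim_{t\to\infty}J^M(t)=1,\qquad \sup_\tau J^N(\tau)<\frac3{2K}.$$

*Proof.* Put $\eta=3/(2K)$. In state $h$, the reward is $1$ if both agents play action $1$. If neither plays it, the chain moves to state $e$ with probability $\eta$. Otherwise it stays at $h$. In state $e$, the reward is $1$ if the first agent plays action $1$, and the chain always returns to $h$. All other rewards are zero.

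By symmetry, both agents play action $1$ at $h$ with the same probability $x$. Let $u$ be the first agent's probability of action $1$ at $e$. Initially $x=u=1/K$. We have
$$d(h)=\frac1{1+\eta(1-x)^2},\qquad J=d(h)\big(x^2+\eta u(1-x)^2\big).$$
At $h$, an agent's mean advantage for action $1$ exceeds that for any other action by
$$\Gamma=x-\eta(1-x)(u-J).$$

*The natural flow.* The log-odds of $x$ and $u$ grow at rates $\Gamma$ and $1$. So $u>0.9$ from time $\log(9K)$ on.

While $x\le1.2/K$, we have $(\log x)'\le x+\eta\le2.7/K$. Since $2.7\log(9K)/K<\log1.2$, we still have $x<1.2/K$ at time $\log(9K)$.

In the region $x<1.2/K$, $u>0.9$, we have $J<0.01$ and
$$\Gamma\le(1.2-1.5\cdot0.99\cdot0.89)/K<-0.1/K .$$
Therefore $x\to0$, $u\to1$, and $J^N$ increases to $\eta/(1+\eta)$.

*The standard flow.* With $\kappa=\frac K{K-1}d(h)(1-x)^2$,
$$(1/x)'=-\kappa\Gamma,\qquad(1/u)'=-\kappa\eta(1-u)^2.$$
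While $x\ge1/K$ and $u\le1/6$, we have $\Gamma\ge x-\eta u\ge\eta/2$. Thus $1/u$ falls at most twice as fast as $1/x$.

As $1/x$ falls from $K$ to $2K/3$, the value $1/u$ stays at least $K/3>6$. Hence $x$ reaches $\eta$ in finite time. From then on $\Gamma\ge x-\eta(1-x)\ge\eta^2$, so $x\to1$ and $J\to1$. ∎

**Remark 1.** The comparisons in Theorems 3 and 4 are strict and occur at finite times. They persist for (2) when the step-sizes are small enough and have divergent sum.

They also persist when $P$ is mixed with a small uniform restart. This makes every transition positive. It also turns $J$ into a normalized discounted return, so the sharp constant is the same for discounted MDPs with a uniform starting state, taken over all discount factors.

For fixed $C$, Theorem 5 likewise holds for small steps with divergent sum, since the two final regions in its proof are invariant under (2).

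## 5 Related work

The closest result is Theorem 3 of Trivedi and Hemachandra [15], from which we take the question. Its proof bounds $\|G^{-1}x\|$ below by $\|x\|/\sigma_{\min}(G)$, whereas the bound valid for all $x$ is $\|x\|/\sigma_{\max}(G)$. We do not use that theorem, and our examples are not claimed to satisfy its gradient-norm hypothesis.

Kakade [6] introduced the natural policy gradient. Agarwal et al. [1] prove a dimension-free rate, building on Even-Dar et al. [4]. Khodadadian et al. [7] prove asymptotic geometric convergence. Müller and Cayci [12] identify the natural flow with the entropy-regularized central path and find its exponential rate. Lemma 2 belongs to this line of work.

For the standard softmax gradient, Li et al. [8] construct MDPs that need exponential time. Mei et al. [11] and Liu et al. [9] prove lower bounds of order $1/t$ with instance-dependent constants. For the flow, (3) holds from time zero with an optimal constant that depends only on the features. These works bound each method separately. Theorems 1 and 3 compare the two on the same instance at every time, and to our knowledge they are the first sharp result of that kind.

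Some reversals are known. Mei et al. [10] give a bandit with misspecified features on which the standard gradient succeeds and a least-squares form of the natural gradient fails. Theorems 3 and 4 have no approximation error. Sakos et al. [14] compare the equilibria selected by Euclidean gradient and replicator dynamics in coordination games, and Theorem 5 is in that spirit.

Zhang et al. [16] exhibit suboptimal attractors for product policies in average-reward MARL. Anagnostides et al. [2] prove exponential lower bounds for regularized learning in potential games. Finally, Lemma 1 adapts entrywise perturbation bounds for Markov chains [5, 13] to Boltzmann policies.

## 6 Discussion

The dominance proposed in [15] holds without any hypothesis on the trajectories when advantages are represented exactly and the natural gradient runs $\Delta^2L$ times as long. For every complete two-action class with at least three states, this factor cannot be lowered. For general teams, no factor is enough.

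Our results concern exact gradients and small steps. They do not cover the sampled actor-critic algorithms, and they do not bound the iteration count of a natural gradient method with freely tuned large steps. The single-agent examples use rare transitions, so smaller constants may hold under a mixing-time bound. For tabular softmax with $K\ge3$, our two bounds differ by a factor less than two.

## References

1. A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 2021.
2. I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.
3. V. Anantharam, P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.
4. E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
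5. M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
6. S. Kakade. A natural policy gradient. *NIPS*, 2001.
7. S. Khodadadian, P. Jhunjhunwala, S. Varma, S. Maguluri. On the linear convergence of natural policy gradient algorithm. arXiv:2105.01424.
8. G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
9. J. Liu, W. Li, K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372.
10. J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.
11. J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
12. J. Müller, S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.
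13. C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.
14. I. Sakos, S. Leonardos, S. Stavroulakis, W. Overman, I. Panageas, G. Piliouras. Beating price of anarchy and gradient descent without regret in potential games. *ICLR*, 2024.
15. P. Trivedi, N. Hemachandra. Multi-agent natural actor-critic reinforcement learning algorithms. arXiv:2109.01654.
16. Y. Zhang, Y. Murthy, L. Shi, A. Wierman. Finite-sample convergence in networked average reward MARL: decentralization pitfalls and entropy remedies. arXiv:2611.04072.

## Appendix A Proofs of theorems and lemmas

### A.1 Global existence in Lemma 2

By Lemma 1, $\nabla J$ is bounded, so the standard flow is global.

Along the natural flow, normalize $V$ to vanish at one state and put $H=\int_0^\tau V\,du$. Then
$$\rho_\tau=\tau r-\int_0^\tau J^N+PH-H.$$
Let $P_0$ be the chain of $\pi_0$. Jensen's inequality gives $\sum_a\pi_0\rho_\tau\le0$, so $P_0H-H\le2\tau\|r\|_\infty$.

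Start at a minimizer of $H$ and apply this inequality along paths of the irreducible chain $P_0$. This gives $\max H-\min H=O(\tau)$. So $\rho_\tau$, and hence $\theta$, is bounded on bounded time intervals. ∎

### A.2 Proof of Lemma 3

We have $D=\mu[e^\rho-1-\rho]>0$. Also $B>0$, since $\rho$ must be positive somewhere.

Let $\nu=e^\rho\mu$, so that $D=KL(\mu\|\nu)$. Let $T$ be the total variation distance between $\mu$ and $\nu$. Pinsker's inequality gives $T\le y:=\sqrt{D/2}$.

Put $p=\mu(\rho>0)$. Then $\nu(\rho>0)=p+T\le1$. By Jensen's inequality and monotonicity in $p$,
$$B\le p\log(1+T/p)\le-(1-T)\log(1-T)\le\min\{1/e,\ T\sqrt{1-T}\}.$$
Note also that $\sqrt{D/L}\le1.7y$.

*Case $y\le1/2$.* Here $B\le y\sqrt{1-y}$, so $D/B\ge2y\,e^{y/2+y^2/4}$. The bound $\sinh x\le xe^{x^2/6}$ gives $e^{1.7y}-1\le1.7y\,e^{0.85y+y^2/8}$. Hence
$$\frac{e^{1.7y}-1}{D/B}\le0.85\,e^{0.35y-y^2/8}\le0.85\,e^{0.14375}<1.$$

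*Case $1/2\le y\le1$.* Here $D/B\ge2ey^2$. The function $\log(1+2ey^2)$ is concave on this interval. It exceeds $1.7y$ at both endpoints, where its values are $0.858\ldots$ and $1.862\ldots$. So it exceeds $1.7y$ throughout.

*Case $y\ge1$.* Now $D\ge2$. Since $2(e-\sqrt e/\log2)>\sqrt e-1$,
$$1+D/B\ge1+eD\ge\sqrt e\,(1+D/L).\qquad∎$$

### A.3 Proof of Theorem 2

If $\nabla J(\theta_0)=0$, neither sequence moves. Otherwise put $g_0=g(\theta_0)>0$, $d_{\min}=\inf_{\theta,s}d_\theta(s)$ and $t_k=\sum_{i<k}\beta_i$. We treat three ranges of $t_k$.

*Late iterates.* By X. 2, the natural update is $\pi_{k+1}=\pi_ke^{C\beta_kA_k}/Z_k(s)$. Let $a_k(s)=\sum_a\pi_{k+1}(s,a)A_k(s,a)$. Jensen's inequality and nonnegativity of KL divergence give
$$0\le\log Z_k(s)\le C\beta_ka_k(s).$$
By (1),
$$J(\theta^N_{k+1})-J(\theta^N_k)\ge d_{\min}\max_sa_k(s)\ge0.$$
Hence $\sum_k\max_s\log Z_k(s)\le C\bar\beta g_0/d_{\min}$.

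Average the identity $\sum_{i<k}C\beta_iA_i=\log(\pi_k/\pi_0)+\sum_{i<k}\log Z_i$ against an optimal stationary law. Using (1) and monotonicity,
$$Ct_k\,g(\theta^N_k)\le L+C\bar\beta g_0/d_{\min}.$$

For the standard update, Lemma 1 gives $g(\theta^M_{k+1})\ge g(\theta^M_k)\exp(-\beta_k\Delta^2g(\theta^M_k))$. Since $g\le2\|r\|_\infty$ and $e^x-1\le xe^x$,
$$1/g(\theta^M_k)\le1/g_0+\Delta^2t_k\exp(2\bar\beta\Delta^2\|r\|_\infty).$$
Because $C/L>\Delta^2$, there is a fixed $T$ such that these bounds prove the claim for $t_k\ge T$ and all small $\bar\beta$.

*Early iterates.* We have $G\preceq\Delta^2I/4$ and $C>\Delta^2/4$. So $C\nabla J^\top G^{-1}\nabla J>\|\nabla J\|^2$ at $\theta_0$. By continuity, there is a $t'>0$ such that, for small $\bar\beta$, each natural step with $t_k\le t'$ gains more than the corresponding standard step.

*Intermediate iterates.* The function $J^N$ is strictly increasing. By Theorem 1, $J^N(Ct)-J^M(t)$ therefore has a positive minimum on $[t',T]$. The updates (2) converge to the flows uniformly on $[0,T]$ as $\bar\beta\to0$. This covers the remaining iterates. ∎
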